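\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\dlim}{\xrightarrow{\mathcal L}}
\newcommand{\plim}{\xrightarrow{P}}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bW}{{\mathbf W}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof that the implied prior in an autoregressive process is
asymptotically flat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Larsson's result that, for a causal autoregressive
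process of any order, the ratio of the large sample confidence density to the
likelihood is asymptotically flat. The proof uses one matrix identity, first at
the true parameter and then at its estimate. This gives an exact formula for the
ratio, from which the result can be read off. The formula also gives the limit
distribution of the rest term, and a faster rate when the error variance is
estimated.
\vskip.2cm\noindent
{\it Keywords}: Confidence distributions, Autoregressive processes, Implied
prior, Lyapunov equation.
\end{abstract}

\section{Introduction}

Uncertainty about the parameter of a statistical model can be summarized by a
distribution on the parameter space. A Bayesian posterior is one such summary. A
confidence distribution, which has its roots in Fisher (1930) and Cox (1958), is
another, and it requires no prior; see Schweder and Hjort (2016). The two may be
compared by asking which prior would produce the confidence density as its
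posterior. This is the implied prior discussed by Pawitan and Lee (2021).

Larsson (2024) found that the implied prior is asymptotically flat for a causal
autoregression of order one, and Larsson (2025, proposition 1) extended this to
any order. We know of no other proof for general order. The problem is to compare
two matrices: the sample moment matrix in the likelihood, and the inverse of the
estimated covariance matrix in the confidence density. Larsson (2025) approximates
each by its limit. This involves a fourth moment calculation with sixfold sums of
Kronecker products, and then a recursive block inversion of a $p^2\times p^2$
matrix, where $p$ is the order, to show that the main terms cancel.

In this paper, the two matrices are compared directly. The sample moment matrix
satisfies a Lyapunov equation at every parameter value, and at the least squares
estimate the cross terms of this equation vanish. It follows that the two matrices
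are proportional in finite samples, apart from an explicit end term. Hence, no
rate of convergence is needed for either of them.

The ingredients have predecessors. At the true parameter, the Lyapunov equation
is a standard tool for least squares theory; see e.g.\ Gonz\'alez and Rojas (2020,
proof of theorem 2). We use it in that way to reprove consistency, which goes back
to Mann and Wald (1943). At the estimate, it gives a least squares counterpart of
the autocorrelation matching property of the Yule--Walker fit, cf.\ Makhoul
(1975). For order one, Larsson (2024) already splits off an end term from the
likelihood, before expanding around the true parameter. Our contribution is to use
the equation at the estimate to calculate the implied prior exactly.

Section 2 recalls the definitions, section 3 sets up the model and states the
result, and section 4 concludes. The proof is in Appendix 1. For completeness,
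Appendix 2 checks the textbook covariance formula that defines the confidence
density.

\section{Confidence distributions}

Let $\hat{\boldsymbol\theta}$ estimate
${\boldsymbol\theta}=(\theta_1,\ldots,\theta_m)'$, with observed value
$\hat{\boldsymbol\theta}_{obs}$. Larsson (2025) proposes the joint confidence
distribution function and confidence density
\begin{equation}
C({\boldsymbol\theta})=P_{\boldsymbol\theta}
(\hat\theta_j\geq\hat\theta_{j,obs}\text{ for all }j),\qquad
c({\boldsymbol\theta})=
\frac{\partial^m C({\boldsymbol\theta})}{\partial\theta_1\cdots\partial\theta_m}.
\label{cd}
\end{equation}
With $L$ denoting the likelihood, the {\it implied prior} is $c/L$. If the law of
$\hat{\boldsymbol\theta}-{\boldsymbol\theta}$ in (\ref{cd}) is approximated by
$N({\mathbf 0},\Sigma)$, with $\Sigma$ held fixed, then $c$ becomes the
$N(\hat{\boldsymbol\theta}_{obs},\Sigma)$ density. Below, all estimates are
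calculated from the observed sample, and we drop the index $obs$.

\section{The autoregressive model}

\subsection{Preliminaries}

Let $y_1,\ldots,y_n$, where $n>p$, follow the model
\begin{equation}
y_t=\bphi'\bx_t+\varepsilon_t,\qquad
\bx_t=(y_{t-1},\ldots,y_{t-p})',\qquad \bx_1={\mathbf 0},\label{AR}
\end{equation}
where $\bphi=(\phi_1,\ldots,\phi_p)'$ and the $\varepsilon_t$ are independent
$N(0,\sigma^2)$ with $\sigma^2>0$. The maximum likelihood estimator (MLE) of
$\bphi$ is
$$\hat\bphi=\bS^{-1}\sum_{t=1}^n\bx_ty_t,\qquad\bS=\sum_{t=1}^n\bx_t\bx_t'.$$
Here, $\bS$ is invertible almost surely, since $(\bx_2,\ldots,\bx_{p+1})$ is a
triangular matrix with $y_1$ on the diagonal.

Put $\be=(1,0,\ldots,0)'$, and let $\Phi$ be the companion matrix of $\bphi$,
defined by $\Phi\ba=(\bphi'\ba,a_1,\ldots,a_{p-1})'$ for all
$\ba=(a_1,\ldots,a_p)'$. We call $\bphi$ {\it causal} if
$1-\phi_1w-\ldots-\phi_pw^p\neq0$ for all complex $|w|\leq1$, or equivalently, if
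all eigenvalues of $\Phi$ have modulus less than one. The causal parameters form a
bounded open set. On this set, $\Phi^k$ tends to zero geometrically, so for
$p\times p$ matrices $\bM$ we may define
\begin{equation}
T_\bphi(\bM)=\sum_{k=0}^\infty\Phi^k\bM(\Phi')^k,\qquad
\bR(\bphi)=T_\bphi(\be\be').\label{T}
\end{equation}
By telescoping, $T_\bphi$ is the inverse of the linear map
$\bM\mapsto\bM-\Phi\bM\Phi'$. Since inversion is continuous, $T_\bphi$ and
$\bR(\bphi)$ are continuous in $\bphi$. Moreover, $\bR(\bphi)$ is positive
definite, since $(\be,\Phi\be,\ldots,\Phi^{p-1}\be)$ is a triangular matrix with
ones on the diagonal.

\subsection{Confidence density function}

The matrix $\sigma^2\bR(\bphi)$ is the covariance matrix of $p$ consecutive values
of the stationary process, and the asymptotic covariance matrix of
$\sqrt n(\hat\bphi-\bphi)$ is $\Omega(\bphi)=\bR(\bphi)^{-1}$; see Shumway and
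Stoffer (2017, ch.~3) or Appendix 2. Write $\hat\bR=\bR(\hat\bphi)$, which is
$\hat\Omega^{-1}$ in the notation of Larsson (2025). Taking
$\Sigma=n^{-1}\Omega(\hat\bphi)$ in section 2 gives the large sample confidence
density
\begin{equation}
\tilde c(\bphi)=\left(\frac{n}{2\pi}\right)^{p/2}|\hat\bR|^{1/2}
\exp\left(-\frac n2\bd'\hat\bR\bd\right),\qquad\bd=\bphi-\hat\bphi.\label{cdens}
\end{equation}
This presupposes that $\hat\bphi$ is causal. We will see that this event has
probability tending to one, so it does not matter how $\tilde c$ is defined
outside of it.

\subsection{Likelihood}

At coefficients $\bphi$ and error variance $v$, the likelihood is
\begin{equation}
L(\bphi,v)=(2\pi v)^{-n/2}\exp\left\{-\frac{A(\bphi)}{2v}\right\},\qquad
A(\bphi)=\sum_{t=1}^n(y_t-\bphi'\bx_t)^2.\label{lik}
\end{equation}
The MLE of $\sigma^2$ is $\hat\sigma^2=A(\hat\bphi)/n$. Because the least squares
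residuals are orthogonal to the regressors,
\begin{equation}
A(\bphi)=n\hat\sigma^2+\bd'\bS\bd.\label{pyth}
\end{equation}

\subsection{Implied non informative prior}

We write $O_p(a_n)$ for a term which, divided by $a_n$, is bounded in probability.
Convergence in probability and in distribution are denoted by $\plim$ and $\dlim$.

Part (a) below is proposition 1 of Larsson (2025), with uniformity added. In that
paper, the $O_p$ notation also means that the term is non degenerate, and this is
covered by part (b). Part (c) sharpens the remark made there that $\sigma^2$ may
be replaced by its MLE.

\begin{proposition}
Let the data follow (\ref{AR}) with a causal parameter $\bphi_0$, and define
$r_n(\bphi,v)$ by
$$n^{-1}\log\left\{\frac{\tilde c(\bphi)}{L(\bphi,v)}\right\}
=\frac{\log(2\pi v)+1}{2}+\frac p2\frac{\log n}{n}+r_n(\bphi,v).$$
Then, as $n\to\infty$,
\begin{enumerate}
\item[(a)] $r_n(\bphi,\sigma^2)=O_p(n^{-1/2})$, uniformly for $\bphi$ in bounded
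sets;
\item[(b)] for each $\bphi$, $\sqrt n\,r_n(\bphi,\sigma^2)\dlim N(0,h^2)$, where
$$h=\frac{1+(\bphi-\bphi_0)'\bR(\bphi_0)(\bphi-\bphi_0)}{\sqrt2}>0;$$
\item[(c)] $r_n(\bphi,\hat\sigma^2)=O_p(n^{-1})$, uniformly for $\bphi$ in bounded
sets.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in Appendix 1.
\end{proof}

\medskip
For $p=1$, we have $\bR(\phi_0)=1/(1-\phi_0^2)$, so that
$$h=\frac{1-2\phi_0\phi+\phi^2}{\sqrt2\,(1-\phi_0^2)}.$$
This corrects the coefficient
$-\phi_0(1-2\phi_0\phi+\phi^2)/(1-\phi_0^2)^{3/2}$ stated after the proposition in
Larsson (2025). As a check, take $\phi=\phi_0=0$, where that coefficient vanishes.
Since $\hat\phi=O_p(n^{-1/2})$, (\ref{cdens}) and (\ref{lik}) directly give
$$\sqrt n\,r_n(0,\sigma^2)=\frac{1}{2\sqrt n}\sum_{t=1}^n
\left(\frac{\varepsilon_t^2}{\sigma^2}-1\right)+O_p(n^{-1/2})\dlim N(0,1/2).$$

\section{Concluding remarks}

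We have derived the asymptotic flatness of the implied prior from the exact
formula (\ref{exact}) below. A proof that compares $\bS/(n\sigma^2)$ and $\hat\bR$
through their common limit needs a rate for each of them, and their joint
fluctuations if it is to identify the rest term. The exact formula shows that, at
order $n^{-1/2}$, these fluctuations cancel except for that of $\hat\sigma^2$.
Thus, the only limit theorems used in Appendix 1 are the law of large numbers and
the central limit theorem for the independent variables $\varepsilon_t^2$.

The formula also says what the implied prior is. Continue the series by its own
forecasts, putting $y_t=\hat\bphi'\bx_t$ for $t>n$. The matrix $\bW$ in
(\ref{exact}) is then $\sum_{t>n}\bx_t\bx_t'$, and
$\bd'\bx_t=\bphi'\bx_t-y_t$ for $t>n$. Hence, whenever $\hat\bphi$ is causal,
$$\frac{\tilde c(\bphi)}{L(\bphi,\hat\sigma^2)}\propto
\exp\left\{-\frac{1}{2\hat\sigma^2}\sum_{t>n}(y_t-\bphi'\bx_t)^2\right\}$$
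as a function of $\bphi$. So the implied prior is proportional to the likelihood
of the forecasts, treated as data. The forecasts die out geometrically, so they
carry information of order one, against order $n$ in the sample. At a unit root,
the series defining $\bR$ diverges, and the argument does not apply.

\section*{Appendix 1: Proof of proposition 1}

{\it The identity.} Put $\bz=\bx_{n+1}$ and, for any causal $\bphi$,
$$\bu=\sum_{t=1}^n\bx_t(y_t-\bphi'\bx_t)=\bS(\hat\bphi-\bphi).$$
By the definition of $\Phi$, whatever parameter generated the data,
\begin{equation}
\bx_{t+1}=\Phi\bx_t+(y_t-\bphi'\bx_t)\be.\label{state}
\end{equation}
Multiply each side by its transpose and sum over $t=1,\ldots,n$. Since
$\bx_1={\mathbf 0}$, this gives
$$\bS+\bz\bz'=\Phi\bS\Phi'+A(\bphi)\be\be'+\Phi\bu\be'+\be\bu'\Phi'.$$
Solving for $\bS-\Phi\bS\Phi'$ and applying $T_\bphi$, we get
\begin{equation}
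\bS=A(\bphi)\bR(\bphi)+T_\bphi(\Phi\bu\be'+\be\bu'\Phi'-\bz\bz').\label{key}
\end{equation}

\medskip\noindent
{\it At the true parameter.} Let the index $0$ denote evaluation at $\bphi_0$. By
(\ref{state}), $\bx_t=\sum_{k=0}^{t-2}\Phi_0^k\be\,\varepsilon_{t-1-k}$, so that
$E\|\bx_t\|^2\leq\sigma^2\tr\bR_0$ for all $t$. Since $\varepsilon_t$ has mean
zero and is independent of the past, the terms of
$\bu_0=\sum_{t=1}^n\bx_t\varepsilon_t$ are orthogonal, and
$E\|\bu_0\|^2\leq n\sigma^4\tr\bR_0$. Thus, $\bz=O_p(1)$ and
$\bu_0=O_p(n^{1/2})$. Also,
$A(\bphi_0)/n=\sum_{t=1}^n\varepsilon_t^2/n\plim\sigma^2$, so (\ref{key}) yields
\begin{equation}
n^{-1}\bS\plim\sigma^2\bR_0.\label{Slim}
\end{equation}
The limit is invertible, and hence
$\hat\bphi-\bphi_0=\bS^{-1}\bu_0=O_p(n^{-1/2})$. Now, (\ref{pyth}) at $\bphi_0$
shows that $n\hat\sigma^2=\sum_{t=1}^n\varepsilon_t^2+O_p(1)$, and by the central
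limit theorem,
\begin{equation}
\sqrt n\left(\frac{\hat\sigma^2}{\sigma^2}-1\right)\dlim N(0,2).\label{clt}
\end{equation}

\medskip\noindent
{\it At the estimate.} Since $\hat\bphi\plim\bphi_0$, the estimate is causal with
probability tending to one. On this event, take $\bphi=\hat\bphi$ in (\ref{key}).
Then $\bu={\mathbf 0}$, and we are left with
\begin{equation}
\bS=n\hat\sigma^2\hat\bR-\bW,\qquad\bW=T_{\hat\bphi}(\bz\bz').\label{match}
\end{equation}
For arbitrary $\bphi$, this turns (\ref{pyth}) into
$A(\bphi)=n\hat\sigma^2(1+\bd'\hat\bR\bd)-\bd'\bW\bd$. Hence, (\ref{cdens}) and
(\ref{lik}) give, for every $v>0$,
\begin{equation}
r_n(\bphi,v)=\frac12\left(\frac{\hat\sigma^2}{v}-1\right)(1+\bd'\hat\bR\bd)
+\frac1{2n}\left\{\log\frac{|\hat\bR|}{(2\pi)^p}-\frac{\bd'\bW\bd}{v}\right\}.
\label{exact}
\end{equation}
By the continuity of $T_\bphi$, we have $\hat\bR\plim\bR_0$ and $\bW=O_p(1)$. So
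for $v=\sigma^2$ and for $v=\hat\sigma^2$, both $\bd'\hat\bR\bd$ and the
expression in braces are $O_p(1)$, uniformly for $\bphi$ in bounded sets. With
$v=\sigma^2$, (a) and (b) now follow from (\ref{clt}) and the Slutsky theorem.
With $v=\hat\sigma^2$, the first term of (\ref{exact}) is zero, which gives
(c).\ \rule{0.5em}{0.5em}

\section*{Appendix 2: The asymptotic covariance matrix}

We verify that $\Omega(\bphi_0)=\bR_0^{-1}$ under the initial condition in
(\ref{AR}). This only serves to identify (\ref{cdens}) with the density of Larsson
(2025). We use the following case of the martingale central limit theorem (Hall
and Heyde, 1980, corollary 3.1). If $\xi_t$ are martingale differences with
respect to a filtration $\mathcal F_t$, with $\sup_tE\xi_t^4<\infty$ and
$n^{-1}\sum_{t=1}^nE(\xi_t^2\mid\mathcal F_{t-1})\plim\tau^2$ for a constant
$\tau^2$, then $n^{-1/2}\sum_{t=1}^n\xi_t\dlim N(0,\tau^2)$.

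For a fixed vector $\ba$, take $\xi_t=\ba'\bx_t\varepsilon_t$. This is a product
of two independent centered normal variables with bounded variances, so its fourth
moment is bounded. By (\ref{Slim}), $\tau^2=\sigma^4\ba'\bR_0\ba$. Since $\ba$ is
arbitrary, $n^{-1/2}\bu_0\dlim N({\mathbf 0},\sigma^4\bR_0)$, and
$$\sqrt n(\hat\bphi-\bphi_0)=(n^{-1}\bS)^{-1}n^{-1/2}\bu_0
\dlim N({\mathbf 0},\bR_0^{-1}).$$

\section*{References}

Cox, D. R. (1958) ``Some problems connected with statistical inference,''
\emph{Annals of Mathematical Statistics}, 29, 357--372.
\\[1.4mm]
Fisher, R. A. (1930) ``Inverse probability,'' \emph{Proceedings of the Cambridge
Philosophical Society}, 26, 528--535.
\\[1.4mm]
Gonz\'alez, R. A., and Rojas, C. R. (2020) ``A finite-sample deviation bound for
stable autoregressive processes,'' \emph{Proceedings of the 2nd Conference on
Learning for Dynamics and Control}. arXiv:1912.08103.
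\\[1.4mm]
Hall, P., and Heyde, C. C. (1980) \emph{Martingale Limit Theory and Its
Application}, New York: Academic Press.
\\[1.4mm]
Larsson, R. (2024) ``Confidence distributions for the autoregressive parameter,''
\emph{The American Statistician}, 78, 58--65. arXiv:2303.15235.
\\[1.4mm]
Larsson, R. (2025) ``Confidence distributions for the parameters in an
autoregressive process,'' arXiv:2503.07064.
\\[1.4mm]
Makhoul, J. (1975) ``Linear prediction: a tutorial review,'' \emph{Proceedings of
the IEEE}, 63, 561--580.
\\[1.4mm]
Mann, H. B., and Wald, A. (1943) ``On the statistical treatment of linear
stochastic difference equations,'' \emph{Econometrica}, 11, 173--220.
\\[1.4mm]
Pawitan, Y., and Lee, Y. (2021) ``Confidence as likelihood,'' \emph{Statistical
Science}, 36, 509--517.
\\[1.4mm]
Schweder, T., and Hjort, N. L. (2016) \emph{Confidence, Likelihood, Probability:
Statistical Inference with Confidence Distributions}, New York: Cambridge
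University Press.
\\[1.4mm]
Shumway, R. H., and Stoffer, D. S. (2017) \emph{Time Series Analysis and Its
Applications: With R Examples, 4th ed.}, New York: Springer.

\end{document}
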